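# Removing the Noise from the Complete Recipe for MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The recipe of Ma, Chen and Fox describes continuous Markov samplers by a diffusion matrix $D$ and a curl matrix $Q$. Ergodicity is normally supplied by the diffusion or, when $D=0$, by random jumps. We show that neither is needed if auxiliary variables may lie on a compact manifold.

Consider a smooth sampler in the recipe whose diffusion matrix has a smooth square root of at most linear growth and whose curl flow does not explode. We construct from it a family of smooth ordinary differential equations, indexed by a scale $\eta>0$, that are affine in the gradient of the log target. For every $\eta$, the flow preserves the target exactly, and it is mixing unless the original dynamics have a conserved quantity. For observables with a sufficiently regular Poisson solution, the variance of its time averages matches that of the original sampler as $\eta\to0$, uniformly over all long time horizons. These results cover degenerate diffusions and irreversible samplers.

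Applied to second order Langevin dynamics at a fixed scale, the construction gives a deterministic sampler with a dimension-free guarantee. For smooth log-concave targets with Poincaré constant at most $P$, the stationary mean squared error of a 1-Lipschitz observable at time $T$ is at most $CP^{3/2}/T$. All results concern exact gradients and continuous time.

## 1 Introduction

Many Markov chain Monte Carlo (MCMC) methods simulate continuous dynamics that preserve a target distribution. Ma, Chen and Fox [19] organized these methods by two matrices: a positive semidefinite $D$, which injects noise, and a skew-symmetric $Q$, which transports probability without it. Every choice preserves the target. Whether a trajectory explores the target is a separate matter, and for $D=0$ they state that a jump process has to be added.

The wish to sample without random input is much older. The thermostats of Nosé [23] and Hoover [12] preserve the Gibbs distribution, but they can fail to be ergodic even for a harmonic oscillator [18]. The ergodicity of later variants has been examined mainly by simulation [13]. In machine learning, Ver Steeg and Galstyan [25] take ergodicity of their dynamics as a hypothesis. Neklyudov, Bondesan and Welling [22] analyze a flow built from conditional densities in special cases, and ask how to design deterministic samplers that provably mix quickly. Deterministic updates that are not smooth flows have also been studied [21], as have rapidly mixing flows for one fixed measure [15].

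A different line of work derives diffusions as limits of systems driven by fast chaos [8, 16]. Such limit theorems describe a bounded time interval. Longer times have been studied for compact slow variables [8]. A sampler, however, runs indefinitely at a fixed scale, usually on an unbounded space.

This suggests a question about the recipe as a whole: does $D$ provide anything that a deterministic flow cannot? We show that, for exactness, ergodicity and asymptotic variance, it does not. Under the regularity and non-explosion conditions of Sec. 2, one construction turns any pair $(D,Q)$ into an exactly invariant ordinary differential equation (ODE). It is mixing whenever the pair has no conserved quantity (Theorem 1). As a scale parameter decreases, it reproduces the asymptotic variance of every sufficiently regular observable (Theorem 2). Neither statement needs convexity or a bound on the Hessian. In Sec. 3.2 we keep the scale fixed and obtain a dimension-free error bound of the accelerated order known for second order Langevin dynamics [4, 5].

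The construction combines two classical devices. The first is the suspension of a group action over a flow on a hyperbolic surface [26], which we perturb so that it can carry an irreversible drift. The second is the expander of Margulis [20] and Gabber and Galil [10]. The main new step is an estimate (Lemma 3) that lets us average out the auxiliary variables at a bounded cost in variance. Its constant does not depend on the target, the dimension or the scale.

## 2 A Deterministic MCMC Framework

Let $\pi\propto e^{-H}$ be a probability density on $\mathbb R^n$. As in [19], the state $z$ may include momenta. Write $\operatorname{div}_\pi v=\operatorname{div}v-v\cdot\nabla H$. The sampler with matrices $(D,Q)$ has generator
$$
\mathcal L\psi=f_Q\cdot\nabla\psi+\operatorname{div}_\pi(D\nabla\psi),\qquad
(f_Q)_i=-(Q\nabla H)_i+\sum_j\partial_jQ_{ij}. \tag{1}
$$

**Assumption A.** $H$ and $Q$ are smooth. We have $D=\sum_{j=1}^m\sigma_j\sigma_j^T$ for smooth vector fields $\sigma_j$ of at most linear growth. Solutions of $\dot z=f_Q(z)$ exist for all $t\in\mathbb R$.

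We write $d_j=\operatorname{div}_\pi\sigma_j$ and $\sigma=(\sigma_1,\dots,\sigma_m)$.

### 2.1 Devising ODEs with a Given Target

We first choose a driver, which is the same for all samplers. Let $\Sigma$ be a closed oriented hyperbolic surface of genus four. Choose disjoint simple closed curves $\gamma_0,\dots,\gamma_3$ whose union does not disconnect it. For $k=0,1$, take a thin collar around $\gamma_k$ and a smooth function $\chi_k$ on it, with values in $[0,1]$, equal to $0$ near one boundary and $1$ near the other. Extend the closed form $\omega_k=d\chi_k$ by zero.

Let $N$ be the unit tangent bundle of $\Sigma$, with normalized Liouville measure $dq$. We use the same names for curves, collars and forms pulled back to $N$. Take a divergence-free field on $\Sigma$ that circulates in a thin tube crossing collar $0$ once, in the direction of increasing $\chi_0$, and avoiding collar $1$, $\gamma_2$ and $\gamma_3$. Add a small multiple of its horizontal lift to the geodesic vector field.

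The resulting field $Y$ preserves $dq$. It is Anosov, since this property is open. The geodesic field contributes nothing to the means of $\alpha_k=\omega_k(Y)$, so after rescaling $Y$ we have
$$
\int\alpha_0\,dq=1,\qquad \int\alpha_1\,dq=0. \tag{2}
$$

Next, introduce pairs of angles $\xi_j=(x_j,y_j)\in\mathbb T^2$ for $j=0,\dots,m$. Cut $N\times(\mathbb T^2)^{m+1}$ along $\gamma_2$ and $\gamma_3$, and reglue using, respectively,
$$
(x_j,y_j)\mapsto(x_j+y_j,\,y_j),\qquad (x_j,y_j)\mapsto(x_j,\,y_j+x_j)\qquad\text{for all }j. \tag{3}
$$
This gives a smooth compact manifold $\mathcal N$ with a natural probability volume. The maps (3) are changes of coordinates, so trajectories do not jump.

Put $b=1+\cos x_0$. For $\eta>0$, the deterministic sampler on $\mathbb R^n\times\mathcal N$ is
$$
\begin{aligned}
\dot q&=\eta^{-2}Y(q),\\
\dot z&=\alpha_0(q)\,b\,f_Q(z)+\sqrt2\,\beta\eta^{-1}\alpha_1(q)\,b\sum_{j=1}^m\cos x_j\;\sigma_j(z),\\
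\dot x_j&=-\sqrt2\,\beta\eta^{-1}\alpha_1(q)\,b\,\sin x_j\;d_j(z),\qquad j=1,\dots,m.
\end{aligned}\tag{4}
$$
The remaining angles have zero velocity. The absolute constant $\beta>0$ is fixed in Supplement E.

The target enters (4) only through $\nabla H$, and does so affinely. Apart from $Y$, the right side is the recipe with $D=0$. Its curl matrix has blocks $\alpha_0bQ$ and $\pm\sqrt2\beta\eta^{-1}\alpha_1b\sin x_j\,\sigma_j$. The volume-preserving field $Y$ is an additional term of the kind that the recipe allows on manifolds [3].

Let $\mu$ be the product of $\pi$ and the volume on $\mathcal N$. A *conserved quantity* is a nonconstant $g\in L^2(\pi)$ such that $f_Q\cdot\nabla g=0$ and $\sigma_j\cdot\nabla g=0$ for all $j$, in the sense of distributions.

**Theorem 1.** *Under Assumption A, for every $\eta>0$, Eq. (4) defines a smooth flow for all time that preserves $\mu$. The flow is mixing if and only if there is no conserved quantity.*

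In the mixing case, time averages of any integrable function converge to its mean from almost every initial state. Moreover, the law of $z_t$ converges weakly to $\pi$ from every initial law with a density on $\mathbb R^n\times\mathcal N$.

The smooth vector fields that annihilate a distribution form a Lie algebra. Hence there is no conserved quantity if $f_Q$, the $\sigma_j$ and their iterated brackets span $\mathbb R^n$ everywhere.

### 2.2 Completeness of the Construction

We now ask whether (4) retains the behavior that motivated the choice of $D$ and $Q$. Starting from $\mu$, define
$$
V_T(f)=T\;\mathbb E\Big|\frac1T\int_0^Tf(z_t)\,dt-\pi(f)\Big|^2 .
$$

Consider the operations $f_Q\cdot\nabla$, $\sigma_j\cdot\nabla$ and multiplication by $d_j$. Call a smooth function $\psi$ *admissible* if applying any sequence of at most three of them, including none, gives a function in $L^2(\pi)$. This holds, for example, when $\pi$ has all moments and $\psi,H,Q,\sigma$ and their derivatives grow polynomially.

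When $f=-\mathcal L\psi$, the usual formula for the asymptotic variance of the diffusion (1) is $2\int\nabla\psi^TD\nabla\psi\,d\pi$.

**Theorem 2.** *Suppose that Assumption A holds and $\psi$ is admissible. Let $f=-\mathcal L\psi$.*

*(i) As $\eta\to0$ and $T\to\infty$, with no restriction on their relative rates,*
$$
V_T(f)\longrightarrow 2\int\nabla\psi^TD\nabla\psi\,d\pi .
$$

*(ii) If the initial law is $g(z)\mu$ with $g$ admissible, then as $\eta\to0$, locally uniformly in $t\ge0$,*
$$
\mathbb E\psi(z_t)-\mathbb E\psi(z_0)-\int_0^t\mathbb E\,\mathcal L\psi(z_s)\,ds\longrightarrow0 .
$$

Part (ii) recovers the Fokker–Planck equation of the original sampler in weak form, so the two dynamics are compared on the same time scale. Part (i) says that one small value of $\eta$ gives nearly the original variance at all large times. How small it must be may depend on $\psi$, the target and the sampler.

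## 3 Applying the Theory

### 3.1 Deterministic Versions of Previous Samplers

**Langevin and Riemannian Langevin dynamics.** Here $Q=0$ and $D$ is positive definite, so there is no conserved quantity. If $D^{1/2}$ is smooth and grows at most linearly, one fixed system (4) is mixing for every smooth positive target density.

**Second order Langevin dynamics.** These are the dynamics underlying SGHMC [6]. The curl flow is Hamiltonian, and it does not explode if the potential $U$ is bounded below. The noise fields span the momentum directions, and their brackets with $f_Q$ give the position directions. Theorem 1 therefore applies.

**The Nosé–Hoover thermostat with noise.** For the dynamics of [7], take $H=U(\theta)+|r|^2/2+d\zeta^2/2$, where $d$ is the dimension of $\theta$. The curl flow is
$$
\dot\theta=r,\qquad \dot r=-\nabla U-\zeta r,\qquad \dot\zeta=|r|^2/d-1 .
$$
Since $\dot H=-d\zeta$, it does not explode if $U$ is bounded below. First and second brackets with the momentum fields give the $\theta$ and $\zeta$ directions, so Theorem 1 applies again.

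### 3.2 A Deterministic Hamiltonian Sampler with a Dimension-Free Rate

Small $\eta$ makes the auxiliary motion fast. This is unnecessary if we accept a constant factor in the error bound.

Take $z=(\theta,r)$, $H=U(\theta)+|r|^2/2$, the usual symplectic $Q$, and $\sigma_j=\sqrt\gamma\,\partial_{r_j}$. With $\eta^2=1/\gamma$, Eq. (4) becomes
$$
\begin{aligned}
\dot q&=\gamma Y(q), &\qquad \dot r_j&=-\alpha_0b\,\partial_jU(\theta)+\sqrt2\beta\gamma\,\alpha_1b\cos x_j,\\
\dot\theta&=\alpha_0b\,r, & \dot x_j&=\sqrt2\beta\gamma\,\alpha_1b\,r_j\sin x_j .
\end{aligned}\tag{5}
$$
The factors $\alpha_kb$ are bounded by an absolute constant. In particular, $|\dot\theta|\le C|r|$, so time has the same meaning as in Hamiltonian Monte Carlo.

**Theorem 3.** *Let $U$ be smooth with $\nabla^2U\succeq-KI$, where $K\ge0$. Suppose that the probability density proportional to $e^{-U}$ satisfies a Poincaré inequality with constant $P$. Set $\gamma=(K+1/P)^{1/2}$. For every $C^1$ function $f(\theta)$ with $f,\nabla f\in L^2(\pi)$ and every $T>0$, the flow (5) started from $\mu$ satisfies*
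$$
\mathbb E\Big|\frac1T\int_0^Tf(\theta_t)\,dt-\pi(f)\Big|^2
\le\frac{C\,P^{3/2}\sqrt{1+KP}}{T}\int|\nabla f|^2\,d\pi ,
$$
*where $C$ is an absolute constant.*

For convex $U$, the bound corresponds to a correlation time of order $\sqrt P$. This is the order proved for second order Langevin dynamics in [5], whereas first order Langevin dynamics has relaxation time $P$.

## 4 Conclusion

Under Assumption A, the noise in a continuous sampler can be replaced by smooth autonomous dynamics. The replacement keeps the target exactly, mixes in the absence of conserved quantities, and approximates the asymptotic variances of regular observables. The only random input is the initial state.

The results concern the exact flow. We have not analyzed numerical integration or minibatch gradients, and we have not estimated the absolute constants. The theorems also do not decide the ergodicity of existing thermostats.

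# Supplementary Material

The argument has three steps.

- We regard observables as sections of a flat Hilbert bundle over $N$. The target then enters only through isometries, so it cannot weaken the hyperbolic estimates for $Y$.
- We show that an observable can be replaced by its average over the auxiliary variables, at a bounded cost in variance.
- We apply this to derivatives along the flow, whose averages produce the generator (1).

Supplements A–D hold for any fixed $\beta>0$. In them, $C$ depends only on the driver and, in D, on $\beta$.

## A The Flow as Parallel Transport

Define
$$
B_0=f_Q\cdot\nabla_z,\qquad
B_1=\sqrt2\sum_{j=1}^m\big(\cos x_j\,\sigma_j\cdot\nabla_z-\sin x_j\,d_j\,\partial_{x_j}\big),
$$
and put $A_0=\eta^2bB_0$ and $A_1=\eta\beta bB_1$. These fields are divergence-free for $\pi\otimes d\xi$. They are complete by Assumption A, since $b$ is constant along them and the $z$-component of $B_1$ grows at most linearly.

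Composition with their flows therefore gives groups of isometries $e^{cA_k}$ on $\mathcal H=L^2(\pi\otimes d\xi)$. A $C^1$ function $v$ with $v,A_kv\in\mathcal H$ lies in the domain of the generator. Let $G_k=e^{A_k}$ for $k=0,1$, and let $G_2,G_3$ denote composition with the maps (3).

The vector field in (4) is $\eta^{-2}X$, where
$$
X=Y+\alpha_0A_0+\alpha_1A_1 .
$$
While $q$ moves in collar $k$, the other variables follow the flow of $A_k$ for a time equal to the increment of $\chi_k$. A bounded time interval splits into finitely many pieces, each meeting at most one collar. Thus $X$ has a complete smooth flow $\phi_t$. It preserves $\mu$ because $X$ is divergence-free. This proves the first assertion of Theorem 1.

We view functions in $L^2(\mu)$ as sections of a bundle over $N$ with fiber $\mathcal H$, equipped with the connection
$$
\mathsf D=d+\omega_0A_0+\omega_1A_1 .
$$
Over collar $k$, this means $\mathsf Du=e^{-\chi_kA_k}d(e^{\chi_kA_k}u)$. Since the collars are disjoint, every small ball has an isometric *parallel frame* in which $\mathsf D=d$. Two such frames differ by a constant isometry.

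The complement $N^\circ$ of the collars and cuts is connected, and its product frame is parallel. Transport around a loop crossing only $\gamma_k$, once, is $G_k^{\pm1}$. In parallel frames, $u\mapsto u\circ\phi_t$ is composition with the flow of $Y$, followed by a locally constant isometry.

We use the following facts about smooth volume-preserving Anosov flows on closed connected three-manifolds.

- They are ergodic and structurally stable, and their strong stable and unstable line bundles are Hölder [1, 9].
- Their weak stable and unstable foliations are $C^{1+\nu'}$ for every $\nu'<1$ [14].

As for the geodesic flow, the strong bundles of $Y$ are spanned by unit fields $S^-$ (stable) and $S^+$ (unstable).

For some $\nu>0$, we can consequently cover $N$ by finitely many small boxes with $C^{1+2\nu}$ coordinates $(t,s_+,s_-)$ such that:

- $Y=\partial_t$, and $S^\pm$ is proportional to $\partial_\pm+\ell_\pm\partial_t$, where $\partial_\pm=\partial/\partial s_\pm$;
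- $dq=J\,dt\,ds_+ds_-$ with $J>0$;
- $J$ and $\ell_\pm$ are $2\nu$-Hölder and, by flow invariance, independent of $t$.

We choose the boxes so that each meets at most one collar or cut, and fix a smooth partition of unity subordinate to them.

The Hölder norm $\|u\|_\nu$ and the norm $\|u\|_{C^1}$ of a section are measured in parallel frames. Unmarked norms are $L^2$ norms. Let $\|u\|_\nu^0$ be the Hölder norm obtained by setting $A_0=A_1=0$. The inequality $\|(e^{cA_k}-1)v\|\le|c|\|A_kv\|$ gives
$$
\|u\|_\nu\le C\|u\|_\nu^0+C\sum_{k=0}^1\ \sup_{q\in\text{collar }k}\|A_ku(q)\|. \tag{S.1}
$$
Likewise, a function $f$ of $z$ alone satisfies $\|f\|_{C^1}\le C(\|f\|+\|A_0f\|+\|A_1f\|)$.

## B Averaging Out the Auxiliary Variables

Set
$$
[u]_T=T^{-1/2}\Big\|\int_0^Tu\circ\phi_t\,dt\Big\|,\qquad
\mathcal C_T(g,u)=\int_0^T\Big(1-\frac tT\Big)\langle g,u\circ\phi_t\rangle\,dt .
$$
Then $[u]_T^2=2\mathcal C_T(u,u)$ and $|\mathcal C_T(g,u)+\mathcal C_T(u,g)|\le[g]_T[u]_T$. If $\pi(f)=0$, then $V_T(f)^{1/2}=\eta[f]_{T/\eta^2}$.

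For $c$ in the domain of $X$, integration in time gives
$$
[Xc]_T\le\frac{2\|c\|}{\sqrt T},\qquad
|\mathcal C_T(g,Xc)+\langle g,c\rangle|\le\frac{\|c\|\,[g]_T}{\sqrt T}. \tag{S.2}
$$

Call a section $h$ *$\pm$-exact with potential $w\in L^2$* if
$$
\langle h,g\rangle=-\langle w,\mathsf D_{S^\pm}g\rangle\qquad\text{for all }C^1\text{ sections }g .
$$
Since $S^+$ contracts backward in time and $S^-$ forward, there is $c_0>0$ such that
$$
|\langle h,g\circ\phi_{\mp t}\rangle|\le Ce^{-c_0t}\|w\|\sup_q\|\mathsf Dg\|,\qquad t\ge0. \tag{S.3}
$$

Define $\|u\|_*$ as the infimum of
$$
\|h^+\|_\nu+\|w^+\|+\|h^-\|_\nu+\|w^-\|+\|c\|
$$
over decompositions $u=h^++h^-+Xc$ in which $h^\pm$ is $\pm$-exact with potential $w^\pm$. This quantity satisfies the triangle inequality.

**Lemma 1.** *The autocorrelation of a Hölder $\pm$-exact section decays exponentially. For $T\ge1$ and every $C^1$ section $g$,*
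$$
[u]_T\le C\|u\|_*,\qquad
|\mathcal C_T(g,u)|\le C\|u\|_*\big([g]_T+\|g\|_{C^1}\big).
$$

*Proof.* Mollification in parallel frames gives sections $h_\epsilon$ with
$$
\|h-h_\epsilon\|\le C\epsilon^\nu\|h\|_\nu,\qquad \|h_\epsilon\|_{C^1}\le C\epsilon^{-1}\|h\|_\nu .
$$
Apply (S.3) to $g=h_\epsilon$ with $\epsilon=e^{-c_0t/2}$. Since autocorrelations are even in $t$, we obtain
$$
|\langle h,h\circ\phi_t\rangle|\le Ce^{-\nu c_0|t|/2}(\|h\|_\nu+\|w\|)^2 .
$$
Together with (S.2), this proves the bound on $[u]_T$.

For the second bound, (S.3) controls $\mathcal C_T(g,h^+)$ and $\mathcal C_T(h^-,g)$, and (S.2) controls $\mathcal C_T(g,Xc)$. Finally,
$$
|\mathcal C_T(g,h^-)|\le|\mathcal C_T(h^-,g)|+[g]_T[h^-]_T .\qquad\square
$$

Let $\Pi$ denote averaging over all the angles. For $g,v\in\mathcal H$, put
$$
\mathcal E(g)^2=\sum_{k=0}^3\|(G_k-1)g\|^2,\qquad
\|v\|_{-1}=\sup\{\langle v,g\rangle:\mathcal E(g)\le1\}.
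$$

**Lemma 2.** *For $k=0,1$ and $|c|\le1$,*
$$
\|g-\Pi g\|+\|e^{cA_k}g-g\|\le C\,\mathcal E(g).
$$

*Proof.* The Gabber–Galil inequality [10] states that, for mean-zero $g\in L^2(\mathbb T^2)$,
$$
\|g\|^2\le C\big(\|G_2g-g\|^2+\|G_3g-g\|^2\big).
$$
Equivalently, it holds for the dual action of the two shears on $\ell^2(\mathbb Z^2\setminus\{0\})$.

The kernel of $\Pi$ is the orthogonal sum, over $j$, of the spaces of functions of $(z,\xi_0,\dots,\xi_j)$ with mean zero in $\xi_j$. Each space is invariant under $G_2$ and $G_3$. In the $j$th space, expand in Fourier series in $\xi_j$. The shears permute the coefficients and apply an isometry to each. Apply the scalar inequality to the sequence of norms of the coefficients and use the reverse triangle inequality. Summing over $j$ gives $\|g-\Pi g\|\le C\mathcal E(g)$, with $C$ independent of $m$.

It remains to treat $g=\Pi g$, which is independent of $x_0$. Let $\varrho$ be its spectral measure for the flow of $\eta^2B_0$ if $k=0$, or of $\eta\beta B_1$ if $k=1$. Then
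$$
\|e^{cA_k}g-g\|^2=\int\mathbb E_{x_0}|e^{icb\tau}-1|^2\,\varrho(d\tau).
$$
The integrand is at most $4\min(\tau^2,1)$.

The variable $b$ is bounded and has a density. For $c=1$, the integrand is therefore continuous, positive for $\tau\ne0$, asymptotic to $\tau^2\mathbb Eb^2$ at zero, and convergent to $2$ at infinity. It is thus at least $C^{-1}\min(\tau^2,1)$. Hence $\|e^{cA_k}g-g\|\le C\|G_kg-g\|$. $\square$

By duality,
$$
\|(G-1)v\|_{-1}\le C\|v\| \tag{S.4}
$$
when $G$ is $\Pi$, $G_k^{\pm1}$, $e^{cA_k}$ with $|c|\le1$, or a product of two of these operators.

Fix a smooth probability density $\kappa(q)$ supported in a small ball in $N^\circ$. For a section $u$, let $\bar u=\int\Pi u(q)\,dq$. This is its average over $\mathcal N$, and is a function of $z$.

**Lemma 3.** *For every $v\in\mathcal H$ and every Hölder section $u$,*
$$
\|\kappa v\|_*\le C\|v\|_{-1},\qquad \|u-\kappa\bar u\|_*\le C\|u\|_\nu .
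$$

*Proof.* First let $u$ be compactly supported in a box, and work in a parallel frame. Put
$$
F=Ju,\qquad F_1=\int F\,dt,\qquad F_2=\int F_1\,ds_+,\qquad F_3=\int F_2\,ds_- .
$$
Let $k_0(t)$, $k_+(s_+)$ and $k_-(s_-)$ be fixed bump functions of integral one on the sides of the box. Then
$$
F=(F-k_0F_1)+k_0(F_1-k_+F_2)+k_0k_+(F_2-k_-F_3)+k_0k_+k_-F_3. \tag{S.5}
$$
The first three terms have zero integral in $t$, $s_+$ and $s_-$, respectively. They therefore equal $\partial_tW_0$, $\partial_+W_+$ and $\partial_-W_-$ for compactly supported functions $W_0,W_\pm$. These functions, the displayed derivatives and $\partial_tW_\pm$ all have Hölder norm at most $C\|u\|_\nu$.

Since $J$ and $\ell_\pm$ are independent of $t$,
$$
J^{-1}\partial_tW_0=X(W_0/J),\qquad
J^{-1}\partial_\pm W_\pm=J^{-1}(\partial_\pm+\ell_\pm\partial_t)W_\pm-X(\ell_\pm W_\pm/J).
$$
Integration by parts shows that $J^{-1}(\partial_\pm+\ell_\pm\partial_t)W_\pm$ is $\pm$-exact. Its potential is $W_\pm$ times a fixed Hölder function. Thus $\|u\|_*\le C\|u\|_\nu$ whenever $u$ is supported in a box and has zero integral in a parallel frame.

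Using a chain of overlapping boxes, we can now move a bump function times a vector $v$ along any fixed path, by parallel transport, at a cost $C\|v\|$ in $\|\cdot\|_*$. Moving it around a loop that crosses only $\gamma_k$ gives
$$
\|\kappa(G_k^{-1}-1)v\|_*\le C\|v\| .
$$
If $\|v\|_{-1}<\infty$, the Riesz representation theorem gives $v=\sum_k(G_k^{-1}-1)v_k$ with $\sum_k\|v_k\|^2\le\|v\|_{-1}^2$. This proves the first assertion.

For the second, split $u=\sum_iu_i$ by the partition of unity and move each piece to the support of $\kappa$. At a total cost $C\|u\|_\nu$, this replaces $u$ by
$$
\kappa\sum_i\int G^{(i)}(q)\,u_i(q)\,dq .
$$
The paths can be chosen so that each $G^{(i)}(q)$ is $1$, $G_2^{\pm1}$, $G_3^{\pm1}$ or $e^{cA_k}$ with $c\in[0,1]$. By (S.4), the vector multiplying $\kappa$ differs from $\bar u$ by at most $C\|u\|_\nu$ in $\|\cdot\|_{-1}$. The first assertion completes the proof. $\square$

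## C Proof of Mixing

**Invariant functions.** Let $g\in L^2(\mu)$ be invariant. Then $|\langle g,u\rangle|\le\|g\|[u]_T/\sqrt T$, so $g$ is orthogonal to every $u$ with $\|u\|_*<\infty$.

By Lemma 3, $\langle g,u\rangle=\langle g,\kappa\bar u\rangle$ for all Hölder sections $u$. These are dense, so $g=\int\kappa\,\Pi g\,dq$ is a function of $z$ alone. Orthogonality to all $\kappa(G_k^{-1}-1)v$ gives $\mathcal E(g)=0$. By Lemma 2, $g$ is invariant under the flows of $A_0$ and $A_1$. It is therefore constant or a conserved quantity.

Conversely, a conserved quantity satisfies $Xg=0$ in distributions. Since $X$ is smooth and complete, it is invariant, and the flow is not mixing.

**Decay of correlations.** The argument uses the closed-form obstruction of Plante [24]. Let $\mathcal M$ be the closed invariant subspace of those $u$ for which $u\circ\phi_t\to0$ weakly. By Lemma 1, it contains all Hölder $\pm$-exact sections. It suffices to show that every $g\in\mathcal M^\perp$ is invariant.

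After mollifying in time, we may assume that $g'=Xg$ and $Xg'$ belong to $\mathcal M^\perp$. Testing against $J^{-1}(\partial_\pm+\ell_\pm\partial_t)W$ in a box shows that $(\partial_\pm+\ell_\pm\partial_t)g=0$, and the same holds for $g'$.

Let $\lambda$ be the continuous invariant one-form with $\lambda(Y)=1$ and $\lambda(S^\pm)=0$. We have shown that $g$ and $g'$ are $H^1$ sections with
$$
\mathsf Dg=\lambda\,g',\qquad \mathsf Dg'=\lambda\,Xg' .
$$
The integrable one-form $\langle g',\mathsf Dg\rangle_{\mathcal H}=\|g'(q)\|_{\mathcal H}^2\,\lambda$ is then closed in distributions. Indeed, its exterior derivative is $\langle\mathsf Dg'\wedge\mathsf Dg\rangle_{\mathcal H}=0$. Averaging it along the ergodic flow of $Y$ shows that $\|g'\|_{L^2(\mu)}^2\lambda$ is closed.

If $g'\ne0$, then $\lambda$ is closed. Smoothing it gives a smooth closed one-form that is positive on $Y$, and hence has positive integral over every closed orbit. However, a closed geodesic and its reverse give orbits with opposite homology classes in $N$. By structural stability, $Y$ also has such a pair. This is a contradiction, so $g'=0$. Theorem 1 follows. $\square$

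## D Proof of the Bound at a Fixed Scale

For $v=(v_1(z),\dots,v_m(z))$, put $\hat v=\sqrt2\sum_j\cos x_j\,v_j$. Then $\|\hat v\|=\|v\|$ and $\Pi B_1\hat v=\operatorname{div}_\pi(\sigma v)$.

For $g$ in the domain of $A_k$, we have
$$
(G_k-1)g-\Pi A_kg=\int_0^1(e^{cA_k}-\Pi)A_kg\,dc .
$$
Hence (S.4) gives
$$
\|(G_k-1)g-\Pi A_kg\|_{-1}\le C\|A_kg\|. \tag{S.6}
$$
Taking $k=1$ and $g=\hat v$, and using $\mathbb Eb=1$, yields
$$
\|\operatorname{div}_\pi(\sigma v)\|_{-1}\le C\big(\eta^{-1}\|v\|+\|B_1\hat v\|\big). \tag{S.7}
$$

**Lemma 4.** *Let $f=B_0\psi+\operatorname{div}_\pi(\sigma v)$ with $\psi$ and $v$ smooth. For $T\ge\eta^2$,*
$$
\eta[\kappa f]_{T/\eta^2}\le C\Big(\|v\|+\|\sigma^T\nabla\psi\|+\frac{\|\psi\|}{\sqrt T}+\eta\|B_0\psi\|+\eta\|B_1\hat v\|\Big).
$$

*Proof.* Assume that the right side is finite, and put $T'=T/\eta^2$. Lemmas 1 and 3, with (S.7), handle the term $\operatorname{div}_\pi(\sigma v)$.

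For the other term, define a section $\Psi$ equal to $\psi$ outside the collars and to
$$
e^{-\chi_kA_k}\big((1-\chi_k)\psi+\chi_kG_k\psi\big)
$$
in collar $k$. It is smooth in parallel frames, $\|\Psi\|\le\|\psi\|$, and
$$
X\Psi=\sum_{k=0}^1\alpha_ke^{-\chi_kA_k}(G_k-1)\psi .
$$
Thus $\|X\Psi\|_\nu\le C\mathcal E(\psi)$. By (2) and (S.4), the average $\overline{X\Psi}$ differs from $(G_0-1)\psi$ by at most $C\mathcal E(\psi)$ in $\|\cdot\|_{-1}$. By (S.6), the latter differs from $\Pi A_0\psi=\eta^2B_0\psi$ by at most $C\|A_0\psi\|$.

Since $\mathcal E(\psi)\le\|A_0\psi\|+\|A_1\psi\|$, Lemmas 1 and 3 and (S.2) give
$$
\eta^2[\kappa B_0\psi]_{T'}\le\frac{2\|\psi\|}{\sqrt{T'}}+C\big(\eta^2\|B_0\psi\|+\eta\|\sigma^T\nabla\psi\|\big).
$$
Divide by $\eta$. $\square$

For a function $f$ of $z$, Lemmas 1 and 3 also give
$$
[f-\kappa f]_{T'}\le C\big(\|f\|+\|A_0f\|+\|A_1f\|\big),\qquad T'\ge1. \tag{S.8}
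$$

*Proof of Theorem 3.* We use the decomposition familiar from hypocoercivity [4, 5]. First let $f=-\Delta\Phi+\nabla U\cdot\nabla\Phi$, where $\Phi(\theta)$ is smooth and compactly supported. Put $M=\nabla^2\Phi$, measured in the Hilbert–Schmidt norm. The Poincaré inequality and the integrated Bochner identity [2] give
$$
\|\nabla\Phi\|^2\le P\|f\|^2,\qquad
\|M\|^2\le\|f\|^2+K\|\nabla\Phi\|^2\le\gamma^2P\|f\|^2 .
$$

Take $\psi=-r\cdot\nabla\Phi$ and $v=-\gamma^{-1/2}Mr$. Then
$$
B_0\psi=f-(r^TMr-\operatorname{tr}M),\qquad
\operatorname{div}_\pi(\sigma v)=r^TMr-\operatorname{tr}M ,
$$
so Lemma 4 applies. Since $r$ is standard Gaussian,
$$
\|v\|=\gamma^{-1/2}\|M\|,\qquad \|\psi\|=\|\nabla\Phi\|,\qquad \|\sigma^T\nabla\psi\|=\gamma^{1/2}\|\nabla\Phi\|,\qquad \|B_0\psi\|\le\|f\|+\sqrt2\|M\|.
$$
For the remaining term, direct calculation gives
$$
-B_1\hat v=2\sum_{j\ne k}M_{jk}\cos x_j\cos x_k+(\operatorname{tr}M-r^TMr)+\sum_j\cos 2x_j\,\big(M_{jj}+r_j(Mr)_j\big).
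$$
Distinct Fourier modes are orthogonal, and $\mathbb E_r[r_j^2(Mr)_j^2]\le3\sum_kM_{jk}^2$. Hence $\|B_1\hat v\|\le C\|M\|$.

With $\eta^2=1/\gamma$, $T\ge1/\gamma$ and $\gamma^2P\ge1$, Lemma 4 now yields
$$
\eta^2[\kappa f]_{T/\eta^2}^2\le C\gamma P\|f\|^2 .
$$
The operator $\Delta-\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ [2], and its kernel consists of constants. The functions $f$ considered so far are therefore dense among mean-zero $L^2$ functions of $\theta$. The bound extends to all of these by continuity at fixed $T$.

For mean-zero $f$ as in the theorem, $A_1f=0$ and $\|A_0f\|\le2\eta^2\|\nabla f\|$. Using (S.8),
$$
V_T(f)\le C\big(\gamma P\|f\|^2+\gamma^{-3}\|\nabla f\|^2\big)\le C\gamma P^2\|\nabla f\|^2 .
$$
For $T<1/\gamma$, the same bound follows from $V_T(f)\le T\|f\|^2$. Finally, $\gamma P^2=P^{3/2}\sqrt{1+KP}$. $\square$

## E Proof of Completeness

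### E.1 The Driving Signal

Consider the auxiliary flow alone, with no variable $z$, with $A_0=A_1=0$, and with angles $(\xi_0,\xi_1)$. Lemmas 1–3 apply to it. Define
$$
\vartheta=\sqrt2\,b\cos x_1\;\omega_1,\qquad a=\vartheta(Y).
$$
The bundle-valued form $\vartheta$ is closed, because its coefficient is parallel on collar $1$.

Call a section *elementary* if it is locally a finite sum of Hölder functions of $q$ times trigonometric polynomials in $(\xi_0,\xi_1)$ with mean zero in $\xi_1$. The next lemma is an approximate version of Gordin's decomposition [11]. Its use of closed forms is related to the method of Le Jan [17].

**Lemma 5.** *The limit $\Lambda=\lim_{T\to\infty}\mathcal C_T(a,a)$ exists and is positive. For every $\delta>0$ there are elementary sections $h_1,w_1,c_1,\rho_1$, with $h_1$ being $+$-exact with potential $w_1$, such that*
$$
a=h_1+Yc_1+\rho_1,\qquad \|\rho_1\|_\nu\le\delta .
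$$
*Moreover, $\Lambda_\delta:=-\langle w_1,\vartheta(S^+)\rangle-\langle c_1,a\rangle$ satisfies $|\Lambda_\delta-\Lambda|\le C\delta$.*

*Proof.* Let $a_L=L^{-1}\int_0^La\circ\phi_t\,dt$. Only finitely many shears are applied in time $L$. Hence $a_L$ is elementary, and $a-a_L$ is the $Y$-derivative of an elementary section.

Since $\bar a=0$, Lemmas 1 and 3 give $[a]_L\le C$ for $L\ge1$, so $a_L\to0$ in $L^2$. Also, $a_L$ and its derivatives along weak stable leaves are bounded uniformly in $L$.

Split $a_L$ by the partition of unity, and apply the first two steps of (S.5) to each piece. They give a $Y$-derivative, a $+$-exact section and the remainder $J^{-1}k_0k_+F_2(s_-)$. All the sections involved are elementary.

The direction $\partial_-$ is tangent to the weak stable leaves, so $F_2$ is bounded in $C^{2\nu}$ uniformly in $L$. It tends to zero in $L^2$, and therefore in $C^\nu$ by interpolation. Taking $L$ large gives the decomposition.

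Now put $u_t=\int_0^ta\circ\phi_{-s}\,ds$. Since $\vartheta$ is closed, Cartan's formula gives $\mathsf Du_t=\vartheta-\phi_{-t}^*\vartheta$. The second term tends to zero on $S^+$, so
$$
\mathcal C_T(a,h_1)=\frac1T\int_0^T\langle u_t,h_1\rangle\,dt\longrightarrow-\langle w_1,\vartheta(S^+)\rangle .
$$
By (S.2), $\mathcal C_T(a,Yc_1)\to-\langle a,c_1\rangle$. Since $\bar\rho_1=0$, Lemmas 1 and 3 give $|\mathcal C_T(a,\rho_1)|\le C\delta$. Thus
$$
\limsup_{T\to\infty}|\mathcal C_T(a,a)-\Lambda_\delta|\le C\delta .
$$
As $\delta$ is arbitrary, the limit $\Lambda\ge0$ exists and satisfies the stated bound.

To prove positivity, apply the construction with $z$ on a circle, $H=0$, $Q=0$, $m=1$, $\sigma_1=1$ and $\beta=1$. Supplements A, B and D apply without change. Lemma 4 with $\psi=0$ and $v=\sin z$, together with (S.8), gives $V_T(\cos z)\le C$ for all $\eta\le1\le T$.

Here $d_1=0$, so the auxiliary flow is unaffected by $z$, and
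$$
z_t-z_0=\eta\int_0^{t/\eta^2}a\circ\phi_s\,ds .
$$
The second moment of this displacement tends to $2t\Lambda$ as $\eta\to0$. If $\Lambda=0$, then $V_T(\cos z)\to T/2$ for every $T$, contradicting the uniform bound. $\square$

We fix $\beta=\Lambda^{-1/2}$. It depends only on the driver.

### E.2 Proof of Theorem 2

Let $\eta\le1$ and $\delta\le1$. Constants may now depend on $\psi$, $g$, the target and the sampler, but not on $\eta$ or $T$. Those written $C_\delta$ may also depend on $\delta$.

Let $a_j,h_j,w_j,c_j,\rho_j$ be the sections of Lemma 5 with $\xi_j$ in place of $\xi_1$. Put $\psi_j=\sigma_j\cdot\nabla\psi$ and
$$
w=\sum_jw_j\psi_j,\qquad c=\sum_jc_j\psi_j,\qquad \rho=\sum_j\rho_j\psi_j,\qquad
h=\sum_jh_j\psi_j+\sum_{k=0}^1\omega_k(S^+)A_kw .
$$

The section $h$ is $+$-exact for the full connection, with potential $w$. To check this, note that $w$ is locally a finite combination of fixed vectors $v$ in the domains of the $A_k$. For such a vector and a $C^1$ section $u$,
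$$
d\langle v,u\rangle_{\mathcal H}=\langle v,\mathsf Du\rangle_{\mathcal H}+\sum_k\omega_k\langle A_kv,u\rangle_{\mathcal H}.
$$
The claim follows by inserting this in the exactness relation for each $h_j$.

We have
$$
X\psi=\eta\beta\sum_ja_j\psi_j+\eta^2\alpha_0bB_0\psi,\qquad
Xc=\sum_j(Yc_j)\psi_j+\sum_k\alpha_kA_kc .
$$
With $\tilde\psi=\psi-\eta\beta c$, Lemma 5 therefore gives the exact identity
$$
X\tilde\psi=\eta\beta h+\eta\beta\rho+u,\qquad
u=\eta^2\alpha_0bB_0\psi-\eta\beta\sum_{k=0}^1A_k\big(\omega_k(S^+)w+\alpha_kc\big).
$$

We next compute $\bar u$. By (2), the first term of $u$ averages to $\eta^2B_0\psi$. The term with $k=0$ averages to zero, because $w_j$ and $c_j$ have mean zero in $\xi_j$.

For $k=1$, integration by parts in the angles gives
$$
\Pi A_1v=\eta\beta\sum_i\operatorname{div}_\pi\big(\sigma_i\,\Pi[\sqrt2\,b\cos x_i\;v]\big).
$$
Apply this to $v=(\omega_1(S^+)w_j+\alpha_1c_j)\psi_j$. The terms with $i\ne j$ vanish, since $v$ is independent of $\xi_i$. After integration in $q$, the coefficient for $i=j$ is $-\Lambda_\delta\psi_j$. Hence
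$$
\bar u=\eta^2B_0\psi+\eta^2(\Lambda_\delta/\Lambda)\operatorname{div}_\pi(D\nabla\psi).
$$

Set $R=\eta\beta\rho+u-\eta^2\mathcal L\psi$. Admissibility and (S.1) give
$$
\|\rho\|_\nu\le C\delta+C_\delta\eta,\qquad \|u\|_\nu\le C_\delta\eta^2,\qquad \|\mathcal L\psi\|_\nu\le C .
$$
Since $\bar\rho=0$, we have $\bar R=\eta^2(\Lambda_\delta/\Lambda-1)\operatorname{div}_\pi(D\nabla\psi)$. By (S.7), $\|\bar R\|_{-1}\le C\delta\eta$. Lemma 3 now yields
$$
X\tilde\psi=\eta^2\mathcal L\psi+\eta\beta h+R,\qquad
\|R\|_*\le\eta\,(C\delta+C_\delta\eta). \tag{S.9}
$$

*Part (i).* Since $\mathcal L\psi=B_0\psi+\Pi B_1^2\psi$ and the $B_k$ are skew-adjoint, we have $\pi(f)=0$ and
$$
\langle f,\psi\rangle=\int\nabla\psi^TD\nabla\psi\,d\pi .
$$
Let $T\ge1$, $T'=T/\eta^2$ and $s=V_T(f)^{1/2}=\eta[f]_{T'}$. By (S.9),
$$
\tfrac12s^2=\mathcal C_{T'}(f,\eta^2f)=\mathcal C_{T'}\big(f,\,-X\tilde\psi+\eta\beta h+R\big).
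$$
We estimate the three terms separately.

- By (S.2), the first differs from $\langle f,\psi\rangle$ by at most $C_\delta\eta+C_\delta s/\sqrt T$.
- By (S.3), the second is at most $C_\delta\eta$ in absolute value.
- By Lemma 1, the third is at most $(C\delta+C_\delta\eta)(1+s)$ in absolute value.

Consequently,
$$
\big|s^2-2\langle f,\psi\rangle\big|\le\big(C\delta+C_\delta\eta+C_\delta T^{-1/2}\big)(1+s).
$$
For each $\delta$, the first factor on the right is at most $2C\delta$ once $\eta$ is small and $T$ is large. The inequality then bounds $s$ independently of $\delta$, and shows that the error is $O(\delta)$. This proves (i).

*Part (ii).* Integrate (S.9) along the flow up to time $t/\eta^2$, and pair the result with $g$. Replacing $\tilde\psi$ by $\psi$ costs at most $C_\delta\eta$. By (S.3), the term containing $h$ also contributes at most $C_\delta\eta$.

If $t\ge\eta^2$, Lemma 1 bounds the contribution of $R$ by $\sqrt t\,(C\delta+C_\delta\eta)$. If $t<\eta^2$, that contribution is at most $\|g\|\|R\|\le C_\delta\eta$. Letting $\eta\to0$ and then $\delta\to0$ proves (ii). $\square$
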